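\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{assumption}{section}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\ub}{\underline{b}}
\newcommand{\ob}{\overline{b}}

\begin{document}

\title{Sharp Bounds for Average and Distributional Treatment Effects under Anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference-in-differences is biased when treated units respond to a policy before it starts. Gong (2021) bounds the effect on the mean of any one transformation of the outcome by limiting the share $\pi$ of anticipators and the size of their response. I find the exact identified set when these assumptions are used at all cutoffs of the outcome, or for all increasing transformations. The bounds on average, distribution and quantile effects are explicit and hold for arbitrary outcome distributions. They can exclude the difference-in-differences estimand, put a positive lower bound on the share of anticipators, or collapse to a point. Gong's upper bound grows like $1/(1-\pi)$. Under first-order dominance the sharp bound always grows more slowly, and at most like $\sqrt{\log(1/(1-\pi))}$ with Gaussian tails. I also give finite-sample confidence bands and extensions to several periods and to designs without parallel trends.
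\end{abstract}

\section{Introduction}

This paper determines what restrictions on anticipation identify in a difference-in-differences (DID) design. If units adjust to a policy they see coming, their pre-treatment outcomes are a distorted baseline. Researchers seldom observe who adjusted, so they have to bound the distortion.

Gong (2021, Theorem 1) does so with two assumptions. At most a share $\pi$ of the treated anticipate, and their average response is no larger in magnitude than the treatment effect. For a transformation $g$ of the outcome with DID estimand $m_g$, the effect $\mu_g$ then lies between $m_g$ and $m_g/(1\mp\pi)$, where the sign depends on the direction of anticipation. Gong proposes applying this result to cutoff indicators to learn about distributions. That use leaves information unexploited. The distortions at different cutoffs must come from one group of anticipators, and removing them must leave a probability distribution in each period.

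My main result, Theorem \ref{main}, uses all of this information. It gives a necessary and sufficient condition for the model to fit the data, together with sharp bounds on every monotone mean effect and every quantile effect. The bounds are found by cutting the admissible distortion into horizontal layers. Each layer requires a share of anticipators equal to its thickness. Some layers are forced by the data, and the remaining share is spent on the widest of the others.

The exact set behaves differently from Gong's interval. Suppose the DID estimand has the same sign at all cutoffs. An endpoint of that interval is then attainable only if explicit inequalities between measures hold, and the ratio of the sharp upper bound to Gong's tends to zero as $\pi\to1$. If instead the estimand changes sign and the assumptions hold for all increasing transformations, the identified set for the whole counterfactual distribution is a line segment. Ratios of effects are then point identified. These gains come from the joint use of the assumptions and from the support of the outcome. For a single transformation with unbounded range in both directions, Gong's interval is already sharp.

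For inference, I construct a band that covers the identified set in finite samples. It converges to the sharp bounds, at the parametric rate in a leading case. I also allow additional pre-treatment periods, and I replace parallel trends by a transition model that includes changes-in-changes (Athey and Imbens, 2006).

The paper belongs to the literature on anticipation in DID, which includes the parametric approach of Malani and Reif (2015). After Gong (2021), the closest work is Ban, K\'edagni, Chen and Denteh (2026) and Fenaroli (2026). Both bound mean effects with several pre-treatment periods, and both allow violations of parallel trends, a topic studied by Manski and Pepper (2018) and Rambachan and Roth (2023). With two periods and parallel trends, their restrictions on anticipation relative to the treatment effect give an interval of Gong's form, in which the share and the size of the response matter only through their product. Ban et al.\ point out that their sharpness results leave counterfactual outcomes unrestricted. Theorem \ref{main} covers these restrictions at all cutoffs and shows when the share has identifying power of its own.

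The paper also relates to distributional DID. Roth and Sant'Anna (2023) show that parallel trends for all transformations amounts to parallel trends of distribution functions, and that nonnegativity of the implied counterfactual is testable. Hounyo (2026) uses nonnegativity and joint restrictions across cutoffs to sharpen bounds based on pre-trends. Both papers rule out anticipation. Treating a share bound as a bound on total variation follows the corrupted-sampling model of Horowitz and Manski (1995). Solving a variational problem one level set at a time is an idea from image analysis (Vincent, 1993; Chan and Esedo\=glu, 2005; Duval, Aujol and Gousseau, 2009). The additional step here is to show that the layer-by-layer solution yields probability distributions in both periods.

Section 2 sets out the model, Section 3 derives the bounds, and Section 4 treats inference. Section 5 works through two examples, Section 6 presents extensions, and Section 7 concludes. All proofs are in the appendix.

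\section{Setup and Assumptions}

\subsection{The Difference-in-Differences Model with Anticipation}

There are two periods, $t\in\{0,1\}$. Unit $i$ is treated in period 1 if $D_i=1$, where $0<\mathbb{P}[D_i=1]<1$. The unobserved indicator $A_i$ equals one if the unit anticipates. Let $Y_{it}(0)$ be the outcome with neither treatment nor anticipation, $Y_{i0}(1,1)$ the period-0 outcome of a treated anticipator, and $Y_{i1}(1)$ the treated outcome. All outcomes lie in a known closed set $\Y\subseteq\R$, which may be all of $\R$.

\begin{assumption}[Sampling]\label{samp}
Units are independent and identically distributed. We observe $D_i$, $Y_{i1}=Y_{i1}(D_i)$ and $Y_{i0}$, where $Y_{i0}=Y_{i0}(1,1)$ if $A_iD_i=1$ and $Y_{i0}=Y_{i0}(0)$ otherwise.
\end{assumption}

Let $P_{dt}$ be the law of $Y_{it}$ given $D_i=d$, with distribution function $F_{dt}$. Let $Q_t$ be the law of $Y_{it}(0)$ given $D_i=1$, with distribution function $G_t$. For a signed measure $\xi$, write $\xi(g)=\int g\,d\xi$, and let $\xi^+$ and $\xi^-$ be its positive and negative parts. If $\xi$ has total mass zero, put $\|\xi\|=\xi^+(\R)$, so that $\|P-Q\|$ is the total variation distance. Define
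\[
B=P_{01}-P_{00},\qquad M=P_{11}-P_{10}-B,\qquad \alpha=P_{10}-Q_0 .
\]
These are the control trend, the DID contrast, and the unknown distortion caused by anticipation. The effect on the treated is $\mu_g=P_{11}(g)-Q_1(g)$, and its DID estimand is $m_g=M(g)$. The assumptions are imposed on a family $\G$ of integrable transformations.

\begin{assumption}[Parallel Trends]\label{pt}
$Q_1(g)-Q_0(g)=B(g)$ for every $g\in\G$.
\end{assumption}

\subsection{Restricting Anticipatory Behavior}

Let $\tau_g=\mathbb{E}[g(Y_{i0}(1,1))-g(Y_{i0}(0))\mid D_i=1,A_i=1]$, with $\tau_g=0$ if no treated unit anticipates. Fix $\pi\in(0,1]$ and $\kappa_-\le0\le\kappa_+$ such that $\pi\kappa_+<1$.

\begin{assumption}[Share]\label{share}
$\mathbb{P}[A_i=1\mid D_i=1]\le\pi$.
\end{assumption}

\begin{assumption}[Magnitude]\label{mag}
For every $g\in\G$ there is $k_g\in[\kappa_-,\kappa_+]$ with $\tau_g=k_g\mu_g$.
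\end{assumption}

Gong's model has one $g$ and $[\kappa_-,\kappa_+]=[0,1]$ or $[-1,0]$. The choice $[-1,1]$ leaves the sign open, and wider ranges let anticipators overreact. Setting $\pi=1$ removes the share bound and gives restrictions of the kind used by Ban et al.\ (2026) and Fenaroli (2026). Put
\[
\theta_\pm=\pi\kappa_\pm,\qquad c_\pm=\frac{\theta_\pm}{1-\theta_\pm},\qquad I_g=\{(1+c)m_g:\ c_-\le c\le c_+\}.
\]
In this notation, Gong's Theorem 1 states that $\mu_g\in I_g$.

The \emph{identified set} consists of the pairs $(Q_0,Q_1)$ generated by some population that satisfies Assumptions \ref{samp}--\ref{mag} and reproduces the joint law of $(Y_{i0},Y_{i1},D_i)$.

\begin{lemma}\label{reduce}
A pair of distributions $(Q_0,Q_1)$ on $\Y$, under which every $g\in\G$ is integrable, belongs to the identified set if and only if $\|\alpha\|\le\pi$ and, for every $g\in\G$,
\[
\mu_g=m_g+\alpha(g),\qquad \alpha(g)\in\{c\,m_g:\ c_-\le c\le c_+\}.
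\]
\end{lemma}

\begin{remark}
If $\G=\{g\}$ and $g(\Y)$ is unbounded in both directions, then $I_g$ is sharp. Indeed, $Q_1$ and $Q_0=(1-\pi)P_{10}+\pi P'$ can give $g$ any means when $P'$ is free.
\end{remark}

\section{Upper and Lower Bounds for Treatment Effects}

\subsection{Main Results}

I begin with the cutoffs, $\G_c=\{\mathbb{I}(y>u):u\in\R\}$. For a binary outcome, this family imposes exactly Gong's assumptions on the mean. Functions of $u$ are extended to $[-\infty,\infty]$ by their limits. Write
\[
\tilde F=F_{10}+F_{01}-F_{00},\qquad m=\tilde F-F_{11},\qquad a=G_0-F_{10}.
\]
Then $m(u)=M((u,\infty))$ and $a(u)=\alpha((u,\infty))$, and parallel trends says that $G_1=\tilde F+a$. Three restrictions act on $a$. The magnitude assumption gives a band:
\begin{equation}\label{band}
\ell\le a\le r,\qquad \ell=\min\{c_-m,c_+m\},\quad r=\max\{c_-m,c_+m\}.
\end{equation}
Both $Q_0$ and $Q_1$ are nonnegative exactly when $\alpha\le\nu$, where $\nu=P_{10}-B^-$ is an observed signed measure. This limits how fast $a$ can fall:
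\begin{equation}\label{slope}
a(u)-a(v)\le\nu((u,v])\qquad\text{for }u<v.
\end{equation}
The share bound limits its total fall:
\begin{equation}\label{budget}
V(a)\le\pi,\qquad V(a)=\sup_{x_0<\dots<x_k}\ \sum_{j=1}^k\big(a(x_{j-1})-a(x_j)\big)^+ .
\end{equation}
Restrictions \eqref{band} and \eqref{slope} place $a$ between the envelopes
\[
\ua(u)=\sup_{v\in[-\infty,u]}\{\ell(v)-\nu((v,u])\},\qquad
\oa(u)=\inf_{v\in[u,\infty]}\{r(v)+\nu((u,v])\}.
\]
Where $\nu$ is negative, $a$ is forced to rise. To take out this forced rise, define
\[
N(u)=\nu^-((-\infty,u]),\qquad \ub=\ua-N,\qquad \ob=\oa-N .
\]

The parameters of interest are the $\mu_g$ with $g$ nondecreasing, left-continuous and integrable under each $P_{dt}$. I call such a $g$ a \emph{target} and define the measure $\gamma$ by $\gamma([u,v))=g(v)-g(u)$. For the ordinary average effect on the treated, $\gamma$ is Lebesgue measure.

The envelopes may violate \eqref{budget}, and the following construction accounts for this. Take functions $f\le h$ that agree at $\pm\infty$. A \emph{layer} is a pair $(t,J)$, where $t\in\R$ and $J$ is a connected component of $\{u\in[-\infty,\infty]:h(u)>t\}$. It is \emph{forced} if $f>t$ somewhere on $J$, and \emph{free} otherwise. Its \emph{width} is $\gamma(J\cap\R)$. The \emph{size} of a collection of layers is the integral over $t$ of the number of its members at level $t$. Stacking the forced layers gives the function
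\[
R(f,h)(u)=\sup_{v\in[-\infty,\infty]}\ \min\Big\{f(v),\ \inf_{[u\wedge v,\,u\vee v]}h\Big\}.
\]
Let $n(w)$ be the size of the collection of free layers wider than $w$, and define
\[
\Lambda_g(f,h,s)=\int\big(R(f,h)-f\big)\,d\gamma+\int_0^\infty\min\{n(w),s\}\,dw .
\]
The first term is the contribution of the forced layers. The second is the gain from adding free layers of total size at most $s$, widest first.

\begin{theorem}\label{main}
Let $\G=\G_c$, and let the observed distributions be arbitrary.

(i) The identified set is nonempty if and only if $\ua\le\oa$ everywhere and $\pi_0\le\pi$, where $\pi_0=V(R(\ub,\ob))$. Every compatible population has a share of anticipators of at least $\pi_0\ge\nu^-(\R)$.

Suppose the conditions in (i) hold, and put $s=\pi-\pi_0$.

(ii) For every target $g$, the identified set for $\mu_g$ is the closed interval $[L_g,U_g]$, where
\[
L_g=m_g+\int\oa\,d\gamma-\Lambda_g(-\ob,-\ub,s),\qquad
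U_g=m_g+\int\ua\,d\gamma+\Lambda_g(\ub,\ob,s).
\]

(iii) The identified set for $G_1(u)$ is $[G^L(u),G^U(u)]$, where
\[
G^L=\tilde F+\max\{\ua,\ N-R(-\ob,-\ub)-s\},\qquad
G^U=\tilde F+\min\{\oa,\ N+R(\ub,\ob)+s\}.
\]
For $q\in(0,1)$, the infimum and supremum of the quantile effect $F_{11}^{-1}(q)-G_1^{-1}(q)$ are $F_{11}^{-1}(q)-(G^L)^{-1}(q)$ and $F_{11}^{-1}(q)-(G^U)^{-1}(q)$.
\end{theorem}

The measure $\nu$ has a negative part exactly when the uncorrected counterfactual $\tilde F$ is not a distribution function. This is the failure tested by Roth and Sant'Anna (2023). Part (i) says when anticipation can account for it, and bounds from below the share of anticipators required. When there is no such failure and anticipators do not overreact, the formulas simplify.

\begin{corollary}\label{slack}
Suppose $\tilde F$ is nondecreasing and $|\kappa_\pm|\le1$. Then $G^L=\tilde F+\ua$ and $G^U=\tilde F+\oa$, and both are counterfactual distribution functions in the identified set. For every target,
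\[
[L_g,U_g]=\Big[m_g+\int\ua\,d\gamma,\ \ m_g+\int\oa\,d\gamma\Big].
\]
\end{corollary}

In this case one population attains the upper bound for all targets at once, and another attains all the lower bounds. The share and the magnitude then matter only through $\theta_\pm$. Section 5 shows that this can fail when $\tilde F$ is not monotone.

The next result compares the bounds with Gong's under first-order dominance.

\begin{corollary}\label{compare}
Suppose $m\ge0$ everywhere and the identified set is nonempty.

(i) $[L_g,U_g]\subseteq I_g$ for every target. If $g$ is strictly increasing and $c\in\{c_-,c_+\}$, the endpoint $(1+c)m_g$ of $I_g$ is attained if and only if $cM\le\nu$ and $|c|\,\|M\|\le\pi$.

(ii) Let $\kappa_+=1$, so that Gong's upper bound is $m_g/(1-\pi)$. For every target, $(1-\pi)U_g\to0$ as $\pi\uparrow1$. If $g(y)=y$ and $F_{10}(-x)+F_{01}(-x)\le Ce^{-x^2/(2\sigma^2)}$ for $x\ge0$, then
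\[
U_g\le\sigma\sqrt{2\log\frac1{1-\pi}}+O(1).
\]
\end{corollary}

\subsection{Choice of $\G$}

Assumption \ref{mag} holds on $\G_c$ with range $[0,1]$ if, for example, $Q_0=Q_1$, anticipators are a random subset of the treated, and their period-0 distribution function lies between $G_0$ and $F_{11}$. When $m$ changes sign, restricting the cutoffs does not restrict the mean in the same way, so $[L_g,U_g]$ need not lie inside $I_g$.

A researcher who does not want the assumptions to depend on the scale of the outcome can use the family $\G_\uparrow$ of all bounded nondecreasing functions. The largest family I consider is $\G_{\rm all}$, which contains all bounded Borel functions.

\begin{theorem}\label{rigid}
(i) If $m$ does not change sign, $\G_\uparrow$ and $\G_c$ give the same identified set.

(ii) Suppose that $\G=\G_{\rm all}$, or that $\G=\G_\uparrow$ and $m$ takes both signs. Then the identified set is the segment
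\[
\{(P_{10}-cM,\ P_{10}+B-cM):c\in\mathcal{C}\},\qquad
\mathcal{C}=\{c\in[c_-,c_+]:\ cM\le\nu,\ |c|\,\|M\|\le\pi\}.
\]
For every $g$ integrable under the $P_{dt}$, monotone or not, the identified set for $\mu_g$ is $\{(1+c)m_g:c\in\mathcal{C}\}$. In particular, $\mu_g/\mu_{g'}=m_g/m_{g'}$ whenever $m_{g'}\ne0$.
\end{theorem}

Thus under $\G_\uparrow$ the identified set for every target is known exactly and lies inside $I_g$. In part (ii), the ratio $k_g$ was allowed to vary with $g$, and the assumptions force a common value. This shows how strong scale invariance is. Suppose $B=0$, $P_{10}=\mathcal{N}(0,1)$, $P_{11}=\mathcal{N}(\delta,\sigma^2)$ with $\sigma>1$, and $[\kappa_-,\kappa_+]=[0,1]$. A value $c>0$ would require $cP_{11}\le(1+c)P_{10}$, which fails in the tails. Hence $\mathcal{C}=\{0\}$, and all effects are point identified for every $\pi<1$.

\section{Estimation and Inference}

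Return to $\G_c$. Substituting empirical distributions into Theorem \ref{main} is not advisable. With continuous data the four empirical measures are typically mutually singular, so the sample version of $\nu$ has a large negative part. I instead relax the restrictions by the sampling error of the distribution functions.

Let $n_d$ be the size of group $d$, and let hats denote sample analogues. Fix $\zeta\in(0,1)$ and put
\[
\epsilon=\sqrt{\frac{\log(8/\zeta)}{2\min\{n_0,n_1\}}},\qquad \bar c=\max\{|c_-|,c_+\}.
\]
Let $CS$ be the set of distribution functions $G_1$ on $\Y$ for which there exist a distribution function $G_0$ on $\Y$ and a right-continuous $a$, with $a(\pm\infty)=0$ and $V(a)\le\pi$, such that everywhere
\[
|G_0-\hat F_{10}-a|\le\epsilon,\qquad |G_1-G_0-\hat F_{01}+\hat F_{00}|\le2\epsilon,\qquad
\hat\ell-4\bar c\epsilon\le a\le\hat r+4\bar c\epsilon .
\]
These constraints are convex, and the data enter only through step functions.

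\begin{theorem}\label{infer}
Suppose Assumptions \ref{samp}--\ref{mag} hold with $\G=\G_c$.

(i) For all $n_0,n_1\ge1$, with probability at least $1-\zeta$, $CS$ contains every $G_1$ in the identified set.

(ii) Almost surely, for every $u$,
\[
\limsup_{n\to\infty}\sup_{G\in CS}G(u)\le G^U(u),\qquad \liminf_{n\to\infty}\inf_{G\in CS}G(u)\ge G^L(u-).
\]

(iii) Suppose the conditions of Corollary \ref{slack} hold, and $\R$ splits into $k+1$ intervals on each of which the measure $B$ has one sign. Then, with probability at least $1-\zeta$, the coverage in (i) holds and every $G\in CS$ satisfies
\[
G^L-(8\bar c+12k+18)\epsilon\le G\le G^U+(8\bar c+12k+18)\epsilon .
\]
\end{theorem}

The procedure does not use $k$. Combining $CS$ with the band $\hat F_{11}\pm\epsilon$ gives simultaneous confidence intervals, at the same level, for all quantile effects and all bounded targets. Rejecting the model when $CS$ is empty is a test of level $\zeta$.

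\section{Numerical Illustration}

Both examples use $\G_c$, $g(y)=y$ and $[\kappa_-,\kappa_+]=[0,1]$. In both, $m\ge0$.

\textbf{Example 1.} Let $P_{00}=P_{01}=P_{10}=\mathcal{N}(0,1)$ and $P_{11}=\mathcal{N}(1,1)$. Corollary \ref{slack} gives $L_g=1$ and
\[
G^U(u)=\min\Big\{1,\ \frac{\Phi(u)-\pi\Phi(u-1)}{1-\pi}\Big\},
\]
where $\Phi$ is the standard normal distribution function. Integrating $G^U-F_{11}$ gives the following upper bounds. The gain is small for small $\pi$ and large when most units may anticipate.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$\pi$ & 0.25 & 0.50 & 0.75 & 0.90 & 0.99\\
\midrule
Gong's upper bound & 1.33 & 2 & 4 & 10 & 100\\
Sharp upper bound & 1.31 & 1.69 & 2.20 & 2.72 & 3.65\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Example 2.} Let $\Y=\{1,2,3,4\}$, $\pi=1/2$, and
\[
P_{00}=(.2,.2,.4,.2),\quad P_{01}=(.2,.4,.2,.2),\quad P_{10}=(.4,.3,0,.3),\quad P_{11}=(0,.3,.1,.6).
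\]
Here $m_g=1.3$, so Gong's interval is $[1.3,2.6]$. Also $\nu=(.4,.3,-.2,.3)$. At the cutoffs $1,2,3$,
\[
m=(.4,.6,.3),\qquad \ua=(0,0,.2),\qquad \oa=(.4,.1,.3).
\]
The forced layers give $\pi_0=.2$, so at least a fifth of the treated anticipate, and $s=.3$. The free layers have width 3 at levels in $[0,.1)$ and width 1 at levels in $[.1,.4)$. Therefore $U_g=1.3+.2+(.1\times3+.2\times1)=2$. The lower envelope is feasible, so $L_g=1.5$.

The identified set $[1.5,2]$ excludes both of Gong's endpoints, including the DID estimand. With $\pi=1$ and $\kappa_+=1/2$ the product $\theta_+$ is unchanged, but the upper bound becomes $2.1$. The share bound therefore carries separate information.

\section{Discussion}

I first allow pre-treatment periods $j=-S,\dots,0$, with parallel trends at all cutoffs in all periods. Suppose that, at each cutoff, the distortion $P_{1j}-Q_j$ equals the treatment effect times a number in $[\theta_{j,-},\theta_{j,+}]$, where $\theta_{j,-}\le0\le\theta_{j,+}<1$. Keep the share bound in period 0. With $\pi=1$ and geometrically declining $|\theta_{j,\pm}|$, this is the model in Proposition 4.1 of Ban et al.\ (2026), imposed at all cutoffs.

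Let $m_j$ be the DID function with base period $j$. As in Lemma \ref{reduce}, the effect $m_0+a$ must lie between $m_j/(1-\theta_{j,-})$ and $m_j/(1-\theta_{j,+})$ for each $j$. Each $Q_t=Q_0+P_{0t}-P_{00}$ must also be nonnegative. These conditions and \eqref{budget} are sufficient, because earlier untreated outcomes can be drawn independently from the $Q_j$. Theorem \ref{main} therefore holds with
\[
\ell=\max_j\min_\pm\frac{m_j}{1-\theta_{j,\pm}}-m_0,\qquad
r=\min_j\max_\pm\frac{m_j}{1-\theta_{j,\pm}}-m_0,\qquad
\nu=\bigwedge_{t=-S}^{1}(P_{10}+P_{0t}-P_{00}),
\]
and with $\nu^-(\R)$ now reflecting all periods. Its proof uses only that $\nu$ is a finite signed measure on $\Y$ and that $\ell$ and $r$ are bounded, right-continuous, $\gamma$-integrable, zero at $\pm\infty$ and constant across the gaps of $\Y$.

Parallel trends at every cutoff is restrictive, and it can be replaced. Return to two periods, and let $K$ be a Markov kernel on $\Y$ that is identified from the controls.

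\begin{assumption}[Common Transition]\label{kernel}
$Q_1=Q_0K$.
\end{assumption}

In changes-in-changes with continuous, strictly increasing control distribution functions, $K$ sends $y$ to $F_{01}^{-1}(F_{00}(y))$. Under unconfoundedness given the lagged untreated outcome, $K$ is the law of $Y_{i1}$ given $Y_{i0}$ among controls. Gong's appendix also treats changes-in-changes, under a different restriction stated on quantile effects.

Call $K$ monotone if $K(y,(u,\infty))$ is nondecreasing in $y$ for every $u$. For a distribution function $G$ on $\Y$, let $GK$ be the distribution function after the transition, put $e_G=GK-F_{11}$, and define
\[
T^UG(u)=\inf_{v\ge u}\{F_{10}(v)+\pi\max(e_G(v),0)\},\qquad
T^LG(u)=\sup_{v\le u}\{F_{10}(v)+\pi\min(e_G(v),0)\}.
\]

\begin{theorem}\label{trans}
Replace Assumption \ref{pt} by Assumption \ref{kernel}, let $\pi<1$, and put $M_K=P_{11}-P_{10}K$.

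(i) If $\G=\G_{\rm all}$ and $|\kappa_\pm|\le1$, the identified set for $P_{11}-Q_1$ is
\[
\Big\{\xi_\theta=\sum_{j\ge0}\theta^jM_KK^j:\ \theta\in[\theta_-,\theta_+],\ \theta\xi_\theta\le P_{10}\Big\}.
\]

(ii) If $\G=\G_c$, $[\kappa_-,\kappa_+]=[0,1]$ and $K$ is monotone, then $T^L$ and $T^U$ are contractions of modulus $\pi$ in the supremum norm. Their fixed points $G_0^L$ and $G_0^U$ satisfy $G_0^LK\le G_1\le G_0^UK$ for every $G_1$ in the identified set. Both bounding functions belong to that set.
\end{theorem}

Part (i) replaces Gong's factor $(1-\theta)^{-1}$ by the operator $(I-\theta K)^{-1}$. Part (ii) gives sharp bounds on all quantile effects and all bounded targets, computable by iteration.

\section{Conclusion}

Bounds on the share and the size of anticipation say more when they are applied to the whole outcome distribution than when they are applied to one mean at a time. I have given the resulting identified sets exactly, with a specification test and finite-sample confidence bands. Two cases remain without an explicit solution. One imposes separate share bounds in several pre-treatment periods, for which the bounds of Section 6 are valid but need not be sharp. The other is the transition model on cutoffs when anticipation and treatment act in opposite directions.

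\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.

Ban, K., D. K\'edagni, Z. Chen and A. Denteh (2026). From pre-trends to bounds: Robust difference-in-differences. arXiv:2211.06710, November 2026 version.

Chan, T. and S. Esedo\=glu (2005). Aspects of total variation regularized $L^1$ function approximation. \emph{SIAM Journal on Applied Mathematics} 65, 1817--1837.

Duval, V., J.-F. Aujol and Y. Gousseau (2009). The TVL1 model: A geometric point of view. \emph{Multiscale Modeling and Simulation} 8, 154--189.

Fenaroli, G. (2026). A joint analysis of sensitivity to anticipation and parallel trends violations. arXiv:2603.00868.

Gong, A. (2021). Bounds for treatment effects in the presence of anticipatory behavior. arXiv:2111.06573.

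Horowitz, J. and C. Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

Hounyo, U. (2026). Probability-feasible historical transport: Sharp bounds and falsification tests for distributional pre-trend designs. arXiv:2611.29632.

Malani, A. and J. Reif (2015). Interpreting pre-trends as anticipation: Impact on estimated treatment effects from tort reform. \emph{Journal of Public Economics} 124, 1--17.

Manski, C. and J. Pepper (2018). How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions. \emph{Review of Economics and Statistics} 100, 232--244.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

Rambachan, A. and J. Roth (2023). A more credible approach to parallel trends. \emph{Review of Economic Studies} 90, 2555--2591.

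Roth, J. and P. Sant'Anna (2023). When is parallel trends sensitive to functional form? \emph{Econometrica} 91, 737--747.

Vincent, L. (1993). Morphological grayscale reconstruction in image analysis: Applications and efficient algorithms. \emph{IEEE Transactions on Image Processing} 2, 176--201.
\par}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{reduce}]
I first show that $(Q_0,Q_1)$ is compatible with the data and with Assumptions \ref{samp}, \ref{share} and \ref{mag} if and only if
\begin{equation}\label{inter}
\|\alpha\|\le\pi,\qquad \alpha(g)\in\{\theta\mu_g:\theta_-\le\theta\le\theta_+\}\quad\text{for all }g\in\G .
\end{equation}
For necessity, let $\lambda=\mathbb{P}[A_i=1\mid D_i=1]$. Since $Y_{i0}=Y_{i0}(0)$ when $A_i=0$, we have $\|\alpha\|\le\lambda\le\pi$. Also $\alpha(g)=\lambda\tau_g=\lambda k_g\mu_g$, and $\lambda k_g\in[\theta_-,\theta_+]$.

For sufficiency, note that $P_{10}\wedge Q_0$ has mass at least $1-\pi$. Choose a measure $H$ of mass $1-\pi$ with $0\le H\le P_{10}\wedge Q_0$. Generate treated units as follows.
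\begin{itemize}
\item With probability $1-\pi$, set $A_i=0$ and draw $Y_{i0}=Y_{i0}(0)$ from $H/(1-\pi)$.
\item With probability $\pi$, set $A_i=1$, draw $Y_{i0}=Y_{i0}(1,1)$ from $(P_{10}-H)/\pi$, and draw $Y_{i0}(0)$ from $(Q_0-H)/\pi$.
\end{itemize}
Draw $Y_{i1}(1)$ from the observed law of $Y_{i1}$ given $Y_{i0}$ and $D_i=1$, and draw $Y_{i1}(0)$ from $Q_1$. Leave the controls as observed. This population reproduces the data and has $\lambda=\pi$ and $\tau_g=\alpha(g)/\pi$, so the assumptions hold.

Finally, Assumption \ref{pt} is equivalent to $\mu_g=m_g+\alpha(g)$. For $\theta<1$,
\begin{equation}\label{equiv}
x=\theta(m_g+x)\iff x=\frac{\theta}{1-\theta}\,m_g ,
\end{equation}
and $\theta/(1-\theta)$ maps $[\theta_-,\theta_+]$ onto $[c_-,c_+]$.
\end{proof}

The proof of Theorem \ref{main} rests on the following lemma.

\begin{lemma}\label{layers}
Let $f\le h$ be right-continuous functions of bounded variation that agree at $\pm\infty$, with $\int(h-f)\,d\gamma<\infty$. Let $\mathcal{B}$ be the set of right-continuous $b$ with $f\le b\le h$. Then $R=R(f,h)$ minimizes $V$ over $\mathcal{B}$, and for every $s\ge0$,
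\[
\max\Big\{\int(b-f)\,d\gamma:\ b\in\mathcal{B},\ V(b)\le V(R)+s\Big\}=\Lambda_g(f,h,s).
\]
Both $R$ and some maximizer satisfy, for all $u$ and $v$,
\begin{equation}\label{inherit}
b(u)-b(v)\le h(u)-\inf_{[u\wedge v,\,u\vee v]}h .
\end{equation}
\end{lemma}

\begin{proof}
Every layer contains a rational number, and the component containing a given rational shrinks as $t$ increases. This makes the counts and sums below measurable in $t$. A layer containing $+\infty$ is forced, because $f(\infty)=h(\infty)$. Let $v_0$ be the size of the collection of forced layers that omit $+\infty$.

\emph{Step 1: counting crossings.} For $b\in\mathcal{B}$, let $D_b(t)$ be the number of components of $\{b>t\}$ that omit $+\infty$. Equivalently, it is the supremum of the $k$ for which there are points $x_1<y_1<\dots<x_k<y_k$ with $b(x_j)>t\ge b(y_j)$. I claim the following version of Banach's indicatrix formula:
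\begin{equation}\label{coarea}
V(b)=\int D_b(t)\,dt .
\end{equation}
On any finite grid,
\begin{equation}\label{grid}
\sum_j\big(b(x_{j-1})-b(x_j)\big)^+=\int\#\{j:\ b(x_{j-1})>t\ge b(x_j)\}\,dt .
\end{equation}
Let the grid increase to $\mathbb{Q}\cup\{\pm\infty\}$. By right-continuity, the left side increases to $V(b)$. The integrand increases to some $D'(t)\le D_b(t)$. If $D_b(t)\ge k$, right-continuity gives $D'(t')\ge k$ for all $t'$ in an interval $(t,t+\delta)$. Every point of $\{t:D_b(t)\ge k>D'(t)\}$ is thus isolated from the right, so this set is countable. This proves \eqref{coarea}. In particular, $v_0$ and $n(0)$ are at most $V(h)<\infty$.

\emph{Step 2: stacking layers.} Call a collection $\Sk$ of layers a \emph{stack} if it contains all forced layers and is closed downward. The latter means that $(t,J)\in\Sk$, $t'<t$ and $J\subseteq J'$ imply $(t',J')\in\Sk$ for every layer $(t',J')$. Let $|\Sk|$ be the size of its free part, and define
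\[
b_\Sk(u)=\sup\{t:\ u\in J\text{ for some }(t,J)\in\Sk\}.
\]
Then $f\le b_\Sk\le h$. The forced layers alone form a stack, whose function is $R$.

Fix $u$ and $v$, and let $t_0$ be the infimum of $h$ between them. For $t<\min\{t_0,b_\Sk(u)\}$, the two points lie in the same layer at level $t$, and this layer is in $\Sk$. Hence $b_\Sk(v)\ge\min\{t_0,b_\Sk(u)\}$. Since $h(u)\ge\max\{t_0,b_\Sk(u)\}$, this gives \eqref{inherit}. It follows that $b_\Sk$ is right-continuous, so $b_\Sk\in\mathcal{B}$.

Let $E_t$ be the union of the layers of $\Sk$ at level $t$. Then $\{b_\Sk>t\}\subseteq E_t\subseteq\{b_\Sk\ge t\}$. Fix a grid and a level $t$ that is not a value of $b_\Sk$ on the grid. Each crossing counted in \eqref{grid} leaves a different layer of $\Sk$, and that layer omits $+\infty$. Integrating over $t$ and taking the supremum over grids gives
\begin{equation}\label{cost}
V(b_\Sk)\le v_0+|\Sk| .
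\end{equation}
The difference $b_\Sk(u)-R(u)$ is the Lebesgue measure of the levels at which $u$ lies in a free layer of $\Sk$. Let $n_\Sk(w)$ be the size of the collection of free layers of $\Sk$ wider than $w$. Tonelli's theorem gives
\begin{equation}\label{gain}
\int(b_\Sk-R)\,d\gamma=\int\sum_{J:\,(t,J)\in\Sk\text{ free}}\gamma(J\cap\R)\,dt=\int_0^\infty n_\Sk(w)\,dw .
\end{equation}

\emph{Step 3: the upper bound.} Given $b\in\mathcal{B}$, let $\Sk$ consist of the layers $(t,J)$ such that $b>t$ somewhere on $J$. This is a stack, and $b\le b_\Sk$. Each of its layers at level $t$ that omits $+\infty$ contains a component of $\{b>t\}$ that omits $+\infty$. By \eqref{coarea},
\[
v_0+|\Sk|\le V(b).
\]
Together with \eqref{cost}, this shows that $V(R)=v_0$ is the minimum of $V$ on $\mathcal{B}$. If $V(b)\le v_0+s$, then $|\Sk|\le s$, so $n_\Sk(w)\le\min\{n(w),s\}$. By \eqref{gain}, $\int(b-f)\,d\gamma\le\Lambda_g(f,h,s)$.

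\emph{Step 4: attainment.} If $s=0$, take $b=R$. Otherwise let $w^*=\inf\{w\ge0:n(w)\le s\}$. The function $n$ is nonincreasing and right-continuous. It is integrable, by \eqref{gain} applied to the stack of all layers, so $w^*<\infty$. Let $\Sk_>$ and $\Sk_\ge$ consist of the forced layers together with the free layers of width $>w^*$ and $\ge w^*$, respectively. Both are stacks, because width increases downward.

If $w^*=0$, then $b_{\Sk_>}$ attains the bound. If $w^*>0$, then
\[
|\Sk_>|=n(w^*)\le s\le n(w^*-)=|\Sk_\ge| .
\]
Choose $p\in[0,1]$ with $(1-p)|\Sk_>|+p|\Sk_\ge|=s$, and put $b=(1-p)b_{\Sk_>}+p\,b_{\Sk_\ge}$. This function satisfies \eqref{inherit}. By \eqref{cost} and the convexity of $V$, it has $V(b)\le v_0+s$. By \eqref{gain},
\[
\int(b-R)\,d\gamma=sw^*+\int_{w^*}^\infty n(w)\,dw=\int_0^\infty\min\{n(w),s\}\,dw .
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
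\emph{Step 1: reduction.} Parallel trends on $\G_c$ is equivalent to $Q_1=Q_0+B$. By Lemma \ref{reduce}, the identified set corresponds to the signed measures $\alpha$ on $\Y$ of mass zero that satisfy \eqref{band}, \eqref{slope} and \eqref{budget}. Call these measures, and their functions $a$, admissible. They form a convex set.

For a target $g$,
\[
g(y)-g(0)=\int\{\mathbb{I}(y>u)-\mathbb{I}(0>u)\}\,\gamma(du).
\]
Hence $m$ is $\gamma$-integrable, and so are $\ell$, $r$ and every admissible $a$. It follows that $g$ is integrable under $Q_0$ and $Q_1$, and that $\mu_g=m_g+\int a\,d\gamma$.

\emph{Step 2: the envelopes.} Every admissible $a$ satisfies $\ua\le a\le\oa$, so assume from now on that $\ua\le\oa$. Then $\ell\le\ua\le\oa\le r$, and both envelopes vanish at $\pm\infty$. Adding $\nu((-\infty,u])$ to either envelope gives a running supremum or infimum of a bounded right-continuous function. The result is nondecreasing and right-continuous. Thus both envelopes are right-continuous, have bounded variation, and satisfy \eqref{slope}.

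If $(y,y')$ is a component of $\R\setminus\Y$, then $\ell$, $r$ and $\nu((-\infty,\cdot])$ are constant on $[y,y')$. So are $N$, $\ub$ and $\ob$.

\emph{Step 3: removing the forced rise.} Put $b=a-N$ and $\beta=\alpha+\nu^-$, so that $b(u)-b(v)=\beta((u,v])$. Condition \eqref{slope} becomes $\beta\le\nu^+$, that is,
\begin{equation}\label{slope2}
b(u)-b(v)\le\nu^+((u,v])\qquad\text{for }u<v.
\end{equation}
Suppose this holds. On the negative set of a Hahn decomposition of $\nu$, both $\alpha$ and $\beta$ are nonpositive. On the positive set they coincide. Hence $\alpha^+=\beta^+$ and $V(a)=V(b)$.

Admissibility is therefore equivalent to four conditions on a right-continuous $b$: $\ub\le b\le\ob$, $V(b)\le\pi$, \eqref{slope2}, and constancy on each gap $[y,y')$.

\emph{Step 4: the last two conditions cost nothing.} Apply Lemma \ref{layers} with $(f,h)=(\ub,\ob)$. Let $b$ be $R(\ub,\ob)$ or the maximizer in that lemma. Since $\ob$ satisfies \eqref{slope2}, inequality \eqref{inherit} gives, for $u<v$,
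\[
b(u)-b(v)\le\sup_{x\in[u,v]}\{\ob(u)-\ob(x)\}\le\nu^+((u,v]).
\]
Inequality \eqref{inherit} also makes $b$ constant on every interval on which $\ob$ is constant. So an admissible function exists exactly when $\pi_0\le\pi$. The share of anticipators is at least
\[
\|\alpha\|=V(b)\ge\pi_0\ge\ob(-\infty)-\ob(\infty)=\nu^-(\R)
\]
for every admissible $b$. This proves (i), and Lemma \ref{layers} gives the formula for $U_g$.

For $L_g$, put $b'=-b$ and $(f,h)=(-\ob,-\ub)$. The values at $\pm\infty$ are fixed, so $V(b')=V(b)-\nu^-(\R)$. The budget in excess of the minimum is again $s$. For the maximizer $b'$ and $u<v$, \eqref{inherit} gives
\[
b'(v)-b'(u)\le\sup_{x\in[u,v]}\{\ub(x)-\ub(v)\}\le\nu^+((u,v]),
\]
which is \eqref{slope2}. Constancy on gaps follows as before. Thus the maximum of $\int(\oa-a)\,d\gamma$ is $\Lambda_g(-\ob,-\ub,s)$. Convexity gives the intermediate values and proves (ii).

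\emph{Step 5: cutoffs and quantiles.} Take $g(y)=\mathbb{I}(y>u)$, so that $\gamma$ is the unit mass at $u$. Then $n(w)=h(u)-R(f,h)(u)$ for $w<1$, and $n(w)=0$ otherwise. The maximum of $b(u)$ in Lemma \ref{layers} is therefore $\min\{h(u),R(f,h)(u)+s\}$, which gives $G^U$ and $G^L$.

These functions are nondecreasing and right-continuous, with limits 0 and 1, and each of their values is attained. Hence some admissible $G_1$ has $G_1^{-1}(q)\le u$ exactly when $G^U(u)\ge q$. Every admissible $G_1$ has this property exactly when $G^L(u)\ge q$. The quantile bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{slack}]
Here $\nu\ge0$, so $\ell\le\ua\le0\le\oa\le r$. By Step 2 of the preceding proof, only \eqref{budget} needs checking.

Put $e=m+\oa=(\tilde F+\oa)-F_{11}$. This is a difference of two distribution functions, so its total variation is at most 2. The function $\rho(x)=\max\{\theta_-x,\theta_+x\}$ is $\pi$-Lipschitz. Since $\rho\circ e$ vanishes at $\pm\infty$, its upward and downward variations are equal, and $V(\rho\circ e)\le\pi$. By \eqref{equiv}, $\oa\le\rho\circ e$ and $r=\rho(m+r)$.

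Let $u<v$ with $\oa(u)<\oa(v)$, and let $0<\delta<\oa(v)-\oa(u)$. Every $x>v$ has $r(x)+\nu((u,x])\ge\oa(v)$. So some $x\in[u,v]$ satisfies
\[
r(x)+\nu((u,x])<\oa(u)+\delta .
\]
This gives $r(x)<\oa(u)+\delta$. With \eqref{slope} it also gives $\oa(x)>r(x)-\delta$. Therefore
\[
\rho(e(x))\le r(x)+\delta\le\oa(u)+2\delta,\qquad \rho(e(v))\ge\oa(v).
\]
Letting $\delta\downarrow0$ shows that $\oa(v)-\oa(u)$ is at most the upward variation of $\rho\circ e$ on $[u,v]$. Summing over any grid gives $V(\oa)\le V(\rho\circ e)\le\pi$, because $\oa$ also vanishes at $\pm\infty$.

For $\ua$, use $e=m+\ua$ and $\rho(x)=\min\{\theta_-x,\theta_+x\}$. If $\ua(u)<\ua(v)$, choose $x\in[u,v]$ that attains the supremum defining $\ua(v)$ to within $\delta$. The same steps give $\rho(e(x))\ge\ua(v)-2\delta$ and $\rho(e(u))\le\ua(u)$. Hence $V(\ua)\le\pi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{compare}]
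(i) Integrating $c_-m\le a\le c_+m$ gives the inclusion. If $g$ is strictly increasing, $\gamma$ charges every open interval. By right-continuity, an endpoint is attained only if $a=cm$ everywhere, that is, $\alpha=cM$. This measure is admissible exactly under the stated conditions.

(ii) Every admissible $a$ satisfies $a\le\min\{c_+m,1-F_{10}\}$, with $c_+=\pi/(1-\pi)$. Thus
\[
0\le(1-\pi)U_g\le(1-\pi)m_g+\int\min\{m,1-\pi\}\,d\gamma\to0
\]
by dominated convergence. For the second claim, let $c_+\ge1$ and $x_0=\sigma\sqrt{2\log c_+}$. The integral of $a$ over $[-x_0,\infty)$ is at most $x_0+\int_0^\infty(1-F_{10})\,du$. Since $m\le F_{10}+F_{01}$ and $x^2\ge x_0^2+(x-x_0)^2$ for $x\ge x_0$, the remaining integral is at most
\[
\int_{x_0}^\infty c_+Ce^{-x^2/(2\sigma^2)}\,dx\le C\int_0^\infty e^{-x^2/(2\sigma^2)}\,dx .
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Each family contains $\G_c$, so parallel trends again means $Q_1=Q_0+B$.

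(i) Suppose $m\ge0$; the case $m\le0$ is symmetric. The inequalities $c_-M(g)\le\alpha(g)\le c_+M(g)$ hold for $g=\mathbb{I}(y>u)$. Taking left limits extends them to $g=\mathbb{I}(y\ge u)$. A bounded nondecreasing function is a constant plus a nonnegative mixture of such indicators. The inequalities therefore hold on $\G_\uparrow$, and Lemma \ref{reduce} applies.

(ii) By Lemma \ref{reduce}, $\alpha(g)=0$ whenever $g\in\G$ and $M(g)=0$. For $\G_{\rm all}$, the kernel of the linear functional $\alpha$ thus contains that of $M$, so $\alpha=cM$ for some $c$.

For $\G_\uparrow$, take any $u$ and $v$ with $m(u)>0>m(v)$. The nondecreasing function
\[
g(y)=|m(v)|\,\mathbb{I}(y>u)+m(u)\,\mathbb{I}(y>v)
\]
has $M(g)=0$. So $\alpha(g)=0$, which says that $a(u)/m(u)=a(v)/m(v)$. Hence $a/m$ is constant on $\{m\ne0\}$. Also $a=0$ on $\{m=0\}$, so again $\alpha=cM$.

By Lemma \ref{reduce}, $\alpha=cM$ gives a pair in the identified set exactly when $c\in\mathcal{C}$. If $M=0$, then $\alpha=0$ and we may take $c=0$. The ratio statement uses $1+c>0$.
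\end{proof}

\begin{proof}[Proof of Theorem \ref{infer}]
Massart (1990) shows that the empirical distribution function of $n$ independent draws satisfies $\mathbb{P}[\sup|\hat F-F|>\epsilon]\le2e^{-2n\epsilon^2}$. Conditionally on the treatment indicators, the event $E$ that $\sup|\hat F_{dt}-F_{dt}|\le\epsilon$ for all $(d,t)$ therefore has probability at least $1-\zeta$.

(i) On $E$, both $|\hat\ell-\ell|$ and $|\hat r-r|$ are at most $4\bar c\epsilon$. Every admissible triple $(G_0,G_1,a)$ then meets the constraints defining $CS$.

(ii) Almost surely, $\epsilon\to0$ and each $\hat F_{dt}$ converges uniformly. Take feasible triples $(G_{0n},G_{1n},a_n)$ along any subsequence. The $a_n$ have total variation at most $2\pi$. By Helly's theorem, a further subsequence converges pointwise to some $a^*$ with $\ell\le a^*\le r$ and $V(a^*)\le\pi$.

The limits $F_{10}+a^*$ and $G^*=\tilde F+a^*$ are nondecreasing and constant on the gaps of $\Y$. Since $\ell$ and $r$ are right-continuous, the right-continuous version of $a^*$ is admissible. Hence
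\[
G^L(u-)\le G^*(u-)\le G^*(u)\le G^*(u+)\le G^U(u),
\]
which proves the claim.

(iii) On $E$, a feasible triple satisfies
\[
|G_0-F_{10}-a|\le2\epsilon,\qquad |G_1-\tilde F-a|\le6\epsilon,\qquad \ell-8\bar c\epsilon\le a\le r+8\bar c\epsilon .
\]
Let $\alpha$ be the measure associated with $a$. Since $G_0$ and $G_1$ are nondecreasing, every interval $J$ satisfies
\[
\alpha(J)\le P_{10}(J)+4\epsilon,\qquad \alpha(J)\le(P_{10}+B)(J)+12\epsilon .
\]
Split $(u,v]$ into at most $k+1$ intervals on each of which $\nu$ equals $P_{10}$ or $P_{10}+B$. This gives $a(u)-a(v)\le\nu((u,v])+12(k+1)\epsilon$. Consequently $a$ lies within $(8\bar c+12(k+1))\epsilon$ of the band $[\ua,\oa]$. Adding $6\epsilon$ and using Corollary \ref{slack} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trans}]
By the first part of the proof of Lemma \ref{reduce}, a pair $(Q_0,Q_0K)$ is in the identified set exactly when \eqref{inter} holds. In that construction, $Y_{i1}(0)$ may be drawn from $K(Y_{i0}(0),\cdot)$. The effect measure is $\xi=P_{11}-Q_0K=M_K+\alpha K$.

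(i) By \eqref{inter}, $\alpha(g)=0$ whenever $\xi(g)=0$. So $\alpha=\theta\xi$ for some $\theta\in[\theta_-,\theta_+]$. Since $|\theta|<1$ and $K$ does not increase total variation, the equation $\xi=M_K+\theta\xi K$ has the unique solution $\xi_\theta$. Nonnegativity of $Q_0$ gives $\theta\xi_\theta\le P_{10}$.

Conversely, under this inequality $Q_0=P_{10}-\theta\xi_\theta$ is a distribution, and $P_{11}-Q_0K=\xi_\theta$. In particular $\|\xi_\theta\|\le1$, so $\|\alpha\|\le|\theta|\le\pi$ and \eqref{inter} holds.

(ii) The distribution functions on $\Y$ form a complete space in the supremum norm. The function $T^UG$ is nondecreasing, right-continuous and constant on the gaps of $\Y$. It lies between $F_{10}$ and $F_{10}+\pi\max(e_G,0)$, so it belongs to this space. The same holds for $T^LG$, which lies between $F_{10}+\pi\min(e_G,0)$ and $F_{10}$.

By monotonicity, $y\mapsto K(y,(u,\infty))$ is a constant plus a mixture of indicators of upper half-lines, with total weight at most one. Hence $G\mapsto GK$ preserves order and is 1-Lipschitz. Both operators are therefore order-preserving contractions of modulus $\pi$.

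On $\G_c$, the second condition in \eqref{inter} reads
\begin{equation}\label{last}
\pi\min(e_{G_0},0)\le G_0-F_{10}\le\pi\max(e_{G_0},0).
\end{equation}
Since $G_0$ is nondecreasing, this implies $T^LG_0\le G_0\le T^UG_0$. Iterating gives $G_0^L\le G_0\le G_0^U$, and applying $K$ gives the stated bounds.

Both fixed points satisfy \eqref{last}, so it remains to check the share bound. Put $a=G_0^U-F_{10}$ and $\psi=\pi\max(e_{G_0^U},0)$. Then
\[
a(u)=\inf_{v\ge u}\{\psi(v)+P_{10}((u,v])\}.
\]
If $u<v$ and $a(u)<a(v)$, then $\inf_{[u,v]}\psi\le a(u)$ and $\psi(v)\ge a(v)$. The upward variation of $a$ is thus at most that of $\psi$. The latter is at most $\pi$, because $e_{G_0^U}$ is a difference of two distribution functions. So $\|\alpha\|\le\pi$.

For $a=G_0^L-F_{10}$ and $\psi=\pi\min(e_{G_0^L},0)$, a rise of $a$ on $[u,v]$ gives $\sup_{[u,v]}\psi\ge a(v)$ and $\psi(u)\le a(u)$. The same conclusion follows.
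\end{proof}

\end{document}
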